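# A Square-Root Law for Finding Solutions of Word Equations with Regular and Length Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Short pasta is eaten with a spoon and long pasta with a fork. The unknown pieces of a string also call for two tools: enumeration for the short ones and automata for the long ones. Choosing between them piece by piece, we find solutions of total length at most $N$ of word equations with regular and length constraints in time $2^{O(\sqrt{kN\log q\log\sigma})}$ times a polynomial. Here $k$ is the number of variables, each constrained by one automaton with at most $q$ states, and $\sigma$ is the alphabet size. For fixed $k$ and inputs of size polynomial in $N$, this is subexponential in $N$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to a constant factor already for $xy=yx$ over two letters. We also consider formulae of fixed shape with $k\ge2$ variables, allowing negated containment and morphisms. Under ETH, the worst-case power of $N$ in the exponent is exactly $1/2$ without morphisms, $1-1/k$ with letter-to-letter morphisms, and $1$ with arbitrary morphisms.

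## 1 Introduction

When a string solver is used to find a bug or a security vulnerability, its task is to produce a solution. The constraints typically combine word equations, regular constraints, and arithmetic on lengths. The first two kinds can be decided in polynomial space [2–4]. Two recent preprints show that adding lengths makes satisfiability undecidable [5,6]. The time needed to find a solution then has no computable bound in the size of the formula, and it is natural to measure it also by the length $N$ of the solution.

Several approaches find a solution whenever one exists. Blahoudek et al. [1] refine the regular constraints until they agree with the equations. Their variant based on shortest words terminates on every satisfiable system of equations and regular constraints [1, Theorem 8], but comes with no time bound. Bounded solvers [7,8] translate the search into propositional satisfiability, where the obvious bound is exponential in $N$.

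The thesis of [1] is that equations and regular constraints should be processed together, because each prunes the choices of the other. We ask how much this can save in the worst case. The answer is a square root in the exponent.

Consider any number of equations in $k$ variables over $\sigma$ letters, with a length constraint and one automaton of at most $q$ states per variable. We find a solution of total length at most $N$, if there is one, in time
$$2^{O(\sqrt{kN\log q\log\sigma})}$$
times a polynomial (Theorem 1). No chain-freeness or other restriction on the equations is needed. For deterministic automata, we also count these solutions exactly. A similar bound holds with negated containment, provided that each variable is used in at most one such constraint (Theorem 2).

Under ETH, the exponent is optimal up to a constant factor for $xy=yx$ over two letters, and the factor $\sqrt k$ is necessary (Theorem 3). Under the almost-everywhere form of ETH, the lower bound for $xy=yx$ extends to *every* fixed set of equations without letters on which our algorithm is not polynomial (Theorem 4).

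Finally, we allow morphisms in terms. These model operations such as conversion to lower case or deletion of a character. Fix the shape of a formula with $k\ge2$ variables and let the automata vary. The running time is at most $n^{N^{\theta+o(1)}}$, where $n\geq N$ is the input size and $\theta$ is given below. Under ETH, each value is optimal for some shape (Theorem 5).

| Morphisms in terms | $\theta$ |
|---|---|
| none | $1/2$ |
| letter-to-letter | $1-1/k$ |
| arbitrary | $1$ |

## 2 Overview

Consider the equations
$$xy=yx\quad\land\quad w=yuu$$
over $\{0,1\}$, with each variable constrained by an automaton with 32 states. Our algorithm first chooses the lengths, say $|x|=10$, $|y|=|u|=1000$, and $|w|=3000$. The solutions of the equations with these lengths are the instances of one *pattern*:
$$x=z_1,\qquad y=z_1^{100},\qquad u=z_2,\qquad w=z_1^{100}z_2z_2,$$
where $|z_1|=10$ and $|z_2|=1000$.

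It remains to satisfy the regular constraints. Trying all values of $z_1$ and $z_2$ gives $2^{1010}$ cases. We could instead choose an automaton state at each border between two pieces, as in the noodles of [1]. There are 200 such borders, so this gives $2^{1000}$ cases.

The two methods fail on different variables. The variable $z_1$ occurs 201 times but has only $2^{10}$ values. The variable $z_2$ has $2^{1000}$ values but occurs only three times. We therefore enumerate $z_1$, and choose states only at the two ends of each occurrence of $z_2$. This gives $2^{10}\cdot32^6=2^{40}$ cases, each decided by a product of three automata.

Such a choice is always available. A pattern variable cannot be both very long and very frequent, because its occurrences must fit into the solution. Moreover, the pattern never has more variables than the original system.

## 3 Preliminaries

*Strings and automata.* The alphabet $\Sigma$ has $\sigma\ge2$ letters, and $\epsilon$ is the empty word. We write $u\sqsubseteq v$ if $u$ is a factor of $v$. An integer $p\ge1$ is a *period* of $w$ if $w[i]=w[i+p]$ whenever both positions exist. Automata are nondeterministic and have no $\epsilon$-transitions. A *DFA* has one initial state and at most one transition for each state and letter. Logarithms are binary.

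*String constraints.* Let $\mathbb X$ be a set of $k\ge1$ variables. A *term* is a word over $\Sigma\cup\mathbb X$. A *system* $\Phi$ consists of:

- a finite set $\mathcal E$ of equations $s=t$ between terms;
- for each $x\in\mathbb X$, an automaton $\mathcal A_x$ with at most $q$ states, where $q\ge2$;
- a *length constraint* $\Lambda$, which is a quantifier-free formula of linear arithmetic over the lengths of the variables.

An assignment $\nu\colon\mathbb X\to\Sigma^*$ is a *solution* if it satisfies $\mathcal E$ and $\Lambda$ and each $\mathcal A_x$ accepts $\nu(x)$. Its *length vector* is $(|\nu(x)|)_{x\in\mathbb X}$, and its *length* is the sum of this vector.

*Bounded satisfiability* asks whether $\Phi$ has a solution of length at most a given $N\ge1$. We write $n$ for the input size, with $N$ in unary and the alphabet listed. Thus $n\ge N,k,q,\sigma$.

*Hypotheses.* By the sparsification lemma [9], ETH implies that 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$. We use ETH only in this form. *Almost-everywhere ETH* is the stronger assumption that no algorithm for 3-SAT runs in time $2^{o(m)}$ even on an infinite set of values of $m$. None of our upper bounds uses a hypothesis.

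## 4 Patterns of Word Equations

A *pattern* consists of a set $Z$ of variables with integer weights $\|z\|\ge1$ and a map $\pi\colon\mathbb X\to(\Sigma\cup Z)^*$, such that each $z\in Z$ occurs in some $\pi(x)$. Letters have weight 1, and the weight of a word is the sum of the weights of its symbols.

A *valuation* $\mu$ assigns to each $z$ a word of length $\|z\|$. The assignment $\mu\circ\pi$ is an *instance* of the pattern. Different valuations give different instances, since $\mu(z)$ can be read off at a fixed position.

The next lemma is the classical Nielsen transformation, guided by known lengths (cf. [10]). The bound on $|Z|$ is essential for us.

**Lemma 1.** *Given $\mathcal E$ and a length vector $\ell$ with sum at most $N$, one can in time $n^{O(1)}$ either establish that $\mathcal E$ has no solution with length vector $\ell$, or compute a pattern such that:*

1. *$|Z|\le k$;*
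2. *$\pi(s)$ and $\pi(t)$ are the same word for each equation $s=t$ of $\mathcal E$;*
3. *its instances are exactly the solutions of $\mathcal E$ with length vector $\ell$.*

*If $\mathcal E$ contains no letters, then neither does the pattern.*

*Proof.* Reject if the two sides of some equation have different lengths under $\ell$. Otherwise, start with $\pi(x)=x$ and $\|x\|=\ell(x)$ when $\ell(x)>0$, and with $\pi(x)=\epsilon$ when $\ell(x)=0$. We maintain two invariants: $\pi(x)$ has weight $\ell(x)$, and every solution with length vector $\ell$ is an instance.

Suppose that $\pi(s)\ne\pi(t)$ for some equation. The two words have equal weight, so neither is a prefix of the other. Let $\alpha\ne\beta$ be their first differing symbols. If both are letters, no instance is a solution and we reject. Otherwise, name them so that $\alpha\in Z$ and $\|\alpha\|\ge\|\beta\|$.

Whenever $\mu\circ\pi$ is a solution, $\mu(\beta)$ is a prefix of $\mu(\alpha)$. We replace $\alpha$ everywhere by $\beta\alpha'$, where $\alpha'$ is a new variable of weight $\|\alpha\|-\|\beta\|$, omitted if this weight is zero. This preserves the invariants and does not increase $|Z|$.

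Each step decreases $\sum_{z\in Z}\|z\|$, so there are at most $N$ steps. Each takes polynomial time, because the words $\pi(x)$ have at most $N$ symbols together. At the end, property 2 holds, and so every instance is a solution. ∎

Let $c_z$ be the total number of occurrences of $z$ in the words $\pi(x)$, $x\in\mathbb X$. Then
$$\sum_{z\in Z}c_z\|z\|\le N.\tag{1}$$

## 5 Algorithm for Bounded Satisfiability

### 5.1 Noodles for Long Variables

Call $z$ *short* if $\|z\|\log\sigma\le c_z\log q$, and *long* otherwise. Define
$$\mathrm{cost}(\pi)=\sum_{z\in Z}\min\{\|z\|\log\sigma,\ c_z\log q\}.$$
A minimum of two positive numbers is at most their geometric mean. By the Cauchy–Schwarz inequality, $|Z|\le k$, and (1),
$$\mathrm{cost}(\pi)\le\sqrt{\log q\log\sigma}\sum_{z\in Z}\sqrt{c_z\|z\|}\le\sqrt{kN\log q\log\sigma}.\tag{2}$$

**Lemma 2.** *In time $2^{4\,\mathrm{cost}(\pi)}n^{O(1)}$, one can find an instance of $\pi$ satisfying the regular constraints, or establish that there is none. If all automata are DFAs, one can count these instances in the same time.*

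*Proof.* A *noodle* consists of a value for each short variable and, for each occurrence of a long variable in a word $\pi(x)$, a pair of states of $\mathcal A_x$. The number of noodles is at most
$$\prod_{z\text{ short}}\sigma^{\|z\|}\prod_{z\text{ long}}q^{2c_z}\le2^{2\,\mathrm{cost}(\pi)}.$$

Fix a noodle and substitute its values for the short variables. Then $\pi(x)$ becomes $w_0z_1w_1\cdots z_rw_r$, where $w_i\in\Sigma^*$ and the occurrence $z_i$ carries a pair $(p_i,p_i')$. The noodle is *feasible* if, for every $x$, the automaton $\mathcal A_x$ can read:

- $w_0$ from an initial state to $p_1$;
- $w_i$ from $p_i'$ to $p_{i+1}$, for $0<i<r$;
- $w_r$ from $p_r'$ to a final state.

For $r=0$, we require instead that $\mathcal A_x$ accepts $w_0$. Feasibility is testable in polynomial time.

For a long variable $z$, let $L_z$ contain the words of length $\|z\|$ that lead from $p$ to $p'$, in the respective automaton, for every pair $(p,p')$ attached to an occurrence of $z$. By cutting accepting runs at the long variables, and conversely by joining the pieces, we obtain the following equivalence. An instance $\mu\circ\pi$ satisfies the regular constraints if and only if some feasible noodle agrees with $\mu$ on the short variables and has $\mu(z)\in L_z$ for every long $z$.

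Within one noodle, the long variables can thus be chosen independently. The words of $L_z$ label the paths of length $\|z\|$ between two given states in a product of $c_z$ automata. This product has at most $q^{c_z}\le2^{\mathrm{cost}(\pi)}$ states. Dynamic programming over the path length finds such a word in time $2^{2\,\mathrm{cost}(\pi)}n^{O(1)}$.

For DFAs, each satisfying instance determines its noodle, and the products are deterministic. The same dynamic programme computes $|L_z|$, and we sum $\prod_{z\text{ long}}|L_z|$ over the feasible noodles. ∎

### 5.2 Searching Through Length Vectors

**Algorithm 1.** For each length vector $\ell$ with sum at most $N$, in order of increasing sum:

1. Skip $\ell$ if it violates $\Lambda$.
2. Compute a pattern by Lemma 1, and skip $\ell$ if there is none.
3. Apply Lemma 2, and return a solution if it finds one.

**Theorem 1.** *Algorithm 1 decides bounded satisfiability, and returns a shortest solution in the positive case, in time*
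$$2^{O(\sqrt{kN\log q\log\sigma})}\,n^{O(1)}.$$
*If all automata are DFAs, the solutions of length at most $N$ can be counted in the same time.*

*Proof.* Correctness follows from Lemmas 1 and 2. The number of length vectors is
$$\binom{N+k}{k}=\sum_j\binom Nj\binom kj\le\sum_j\left(\frac{(kN)^{j/2}}{j!}\right)^2\le e^{2\sqrt{kN}}.\tag{3}$$
The time bound follows from (2) and (3). To count solutions, we add the counts for all length vectors that are not skipped. ∎

The bound $N$ need not be known. If run without it on a satisfiable system, the algorithm stops within the same time, where $N$ is the length of a shortest solution.

### 5.3 Working with Negated Containment

A constraint $x\not\sqsubseteq y$ compares the two strings at every offset, so it has no obvious description by patterns. Once the lengths are known, however, it can be replaced by a moderate number of cases, each consisting of small regular constraints.

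**Lemma 3.** *Let $0\le U,V\le n$, and let $\lambda\ge1$ be an integer. In time*
$$2^{O(\lambda\log\sigma+(1+V/\lambda)\log n)}$$
*one can list pairs $(\mathcal B,\mathcal C)$ of automata with $n^{O(1)}$ states such that, for all $u\in\Sigma^U$ and $v\in\Sigma^V$,*
$$u\not\sqsubseteq v\iff u\in L(\mathcal B)\text{ and }v\in L(\mathcal C)\text{ for some listed pair}.$$

The idea is that $u$ either has a small period, and can be guessed, or contains a short factor without a small period. Such a factor occurs rarely in $v$, so we can guess a mismatch for each of its occurrences.

**Theorem 2.** *Extend a system by constraints $x\not\sqsubseteq y$, with each variable occurring at most once in all of them together. Bounded satisfiability is then decidable in time $2^{O(\sqrt{kN\log n\log\sigma})}n^{O(1)}$.*

Both proofs are in Appendix A. The restriction on occurrences can always be met by copying variables, with the copies counted in $k$ and $N$.

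## 6 Optimality

### 6.1 Word Equations

**Theorem 3.** *Assume ETH. Consider systems over $\{0,1\}$ with no length constraint and with DFAs of size $N^{O(1)}$.*

1. *Bounded satisfiability cannot be decided in time $2^{o(\sqrt{N\log q})}n^{O(1)}$, even for the single equation $xy=yx$.*
2. *For each rational $\beta\in(0,1]$, it cannot be decided in time $2^{o(\sqrt{kN})}n^{O(1)}$, even for single equations with $k=\Theta(N^\beta)$ variables.*

The equation $xy=yx$ is hard because it can force many blocks to be equal. The same is true of any equations without letters whose patterns contain variables with arbitrarily many occurrences.

**Theorem 4.** *Let $\mathcal E$ be a fixed set of equations without letters, over a fixed set of variables. Assume almost-everywhere ETH. Then one of the following holds.*

1. *Algorithm 1 runs in polynomial time on all systems with equations $\mathcal E$.*
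2. *Bounded satisfiability of these systems cannot be decided in time $2^{o(\sqrt{N\log q})}n^{O(1)}$, even under the restrictions of Theorem 3.*

Both theorems are proved in Appendix B.

### 6.2 Adding Morphisms

We now let a term be a concatenation of letters and expressions $h(x)$, where $h\colon\Sigma^*\to\Sigma^*$ is a morphism. A *shape* consists of an alphabet and a positive Boolean combination of atoms
$$s=t,\qquad s\not\sqsubseteq t,\qquad t\in\square.$$
Disequations are included, since $s\ne t$ is equivalent to $s\not\sqsubseteq t\lor t\not\sqsubseteq s$. A shape is *plain* if all its morphisms are the identity, and *letter-to-letter* if they map letters to letters.

An input for a fixed shape supplies an automaton for each $\square$, a length constraint, and a bound $N$ on the total length of the variables. The *exponent* of the shape is the infimum of all $\theta\geq0$ for which bounded satisfiability of its inputs is decidable in time $n^{O(N^\theta)}$.

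**Theorem 5.** *Let $k\ge2$. The exponent of a shape with $k$ variables is*

1. *at most $1/2$ if the shape is plain;*
2. *at most $1-1/k$ if it is letter-to-letter;*
3. *at most $1$ in general.*

*Under ETH, each bound is attained by some shape of that kind. The last is attained already with one variable.*

The proof is in Appendix C. With letter-to-letter morphisms, an equation relates positions without making them equal, so Lemma 1 is unavailable. Instead, we show that the related positions form a graph that grows no faster than a $k$-dimensional grid. Erasing morphisms can sort, and this lets a solution of length $O(m\log m)$ encode a formula with $m$ clauses.

## 7 Related Work

The closest work is that of Blahoudek et al. [1], later extended to length constraints [11]. Our treatment of long variables follows their noodles and the earlier automata splitting of [12]. Patterns are a compact description of the classes of equal positions used in the proof of their stability theorem. Our contribution to this line is the choice between noodles and enumeration for each pattern variable, together with the bound (2).

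The complete procedures descending from Makanin's algorithm and from compression [2–4] represent regular constraints by transition monoids, which can have $2^{\Theta(q^2)}$ elements. For a fixed number of variables and fixed automata, this representation is preferable to ours. Theorem 1 concerns automata that grow with the input. For automata of size polynomial in $N$, we know of no earlier general bound that is subexponential in $N$. Without regular constraints, equations with prescribed lengths are solvable in polynomial time, even when the lengths are given in binary [13].

Encoding automata intersection by equations or by powers is known from PSPACE-hardness proofs [14,15]. Our lower bounds for plain equations combine this idea with reductions of the kind used to study intersection under ETH [16,17].

Decidability questions for negated containment are studied in [18]. The use of periods and mismatch witnesses in Lemma 3 comes from pattern matching, see, e.g., [19]. Theorem 5 uses ball growing [20], recursion on separators [21], and routing on grids [22]. Exponents of the form $1-1/k$ are familiar from geometric problems in dimension $k$ [23,24]. Here the dimension is the number of string variables.

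## 8 Conclusion and Future Work

For a fixed number of variables and inputs of size polynomial in $N$, solutions of length $N$ of word equations with regular and length constraints can be found in time subexponential in $N$. Under ETH, we have determined the optimal worst-case power of $N$, both for these constraints and for two extensions by morphisms.

The algorithm has not been implemented, and it does not refute unsatisfiable systems without a length bound. It would be useful to test its rule for choosing between enumeration and noodles inside a solver based on stabilisation. We leave open whether ordinary ETH suffices for Theorem 4, and what the exponent of each individual letter-to-letter shape is.

## A Proofs of Lemma 3 and Theorem 2

**Lemma 4.** *If $u$ has no period at most $\lambda$, then some factor of $u$ of length at most $2\lambda+1$ has no period at most $\lambda$.*

*Proof.* Let $f$ be a shortest factor without such a period, and let $e=|f|>\lambda$. By minimality, $f[1..e-1]$ has a period $p\le\lambda$ and $f[2..e]$ has a period $p'\le\lambda$. If $e\ge2\lambda+2$, then $e-p-p'\ge2$, and
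$$f[e]=f[e-p']=f[e-p'-p]=f[e-p].$$
Then $p$ is a period of $f$, a contradiction. ∎

*Proof of Lemma 3.* If $U=0$, the list is empty. If $U>V$, one pair of automata accepting everything suffices. Otherwise, we list two kinds of pairs.

*Periodic words.* At most $2\sigma^\lambda$ words $u\in\Sigma^U$ have a period at most $\lambda$. For each of them, let $\mathcal B$ accept only $u$, and let $\mathcal C$ be the Knuth–Morris–Pratt automaton for the words avoiding $u$.

*Other words.* We list a pair for every choice of the following data:

- a nonempty word $f$ of length at most $2\lambda+1$, and a position $1\le i\le U-|f|+1$;
- a set $P\subseteq\{1,\dots,V\}$ of size at most $1+V/\lambda$;
- for each $p\in P$ with $0\le p-i\le V-U$, a position $1\le j_p\le U$ and letters $a_p\ne a_p'$.

The automaton $\mathcal B$ checks that $f$ occurs in $u$ at position $i$ and that $u[j_p]=a_p$ for all these $p$. The automaton $\mathcal C$ checks that every occurrence of $f$ in $v$ starts in $P$ and that $v[p-i+j_p]=a_p'$ for all these $p$. A position counter and the Knuth–Morris–Pratt automaton for $f$ suffice, so both have $n^{O(1)}$ states. The number of choices is within the stated bound.

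Suppose that $u$ and $v$ pass these checks. An occurrence of $u$ in $v$ would place position $i$ of $u$ at some $p\in P$. It would then give $a_p=a_p'$, which is impossible.

Conversely, suppose that $u\not\sqsubseteq v$. If $u$ has a period at most $\lambda$, a pair of the first kind accepts $(u,v)$. Otherwise, take $f$ from Lemma 4, let $i$ be a position where it occurs in $u$, and let $P$ be the set of its starting positions in $v$. Two of these differ by more than $\lambda$, since their difference would otherwise be a period of $f$. Hence $|P|\le1+V/\lambda$. The required mismatches exist because $u\not\sqsubseteq v$. ∎

*Proof of Theorem 2.* Put $W=\sqrt{kN\log n\log\sigma}$. If $N\log\sigma\le k\log n$, then $N\log\sigma\le W$. By (3), we can try all assignments.

Otherwise, $k\log n\le W$ and $N>k$. Let
$$\lambda=\left\lceil\sqrt{\frac{N\log n}{k\log\sigma}}\right\rceil.$$
The square root is at least 1. Therefore $k\lambda\log\sigma\le2W$ and $(N/\lambda)\log n\le W$.

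For each length vector satisfying $\Lambda$, apply Lemma 3 to every constraint $x\not\sqsubseteq y$. There are at most $k$ of them, and the lengths of their right-hand sides sum to at most $N$. The number of combined choices is
$$2^{O(k\lambda\log\sigma+(k+N/\lambda)\log n)}=2^{O(W)}.$$
Each choice adds at most one automaton to each variable. After taking products, all automata have $n^{O(1)}$ states. Lemmas 1 and 2 and inequality (2) decide each case in time $2^{O(W)}n^{O(1)}$. ∎

## B Proofs of Theorems 3 and 4

Let $\Sigma=\{0,1\}$ and let $\mathcal E$ contain no letters. Call a nonzero length vector $e$ *connected* if, for every $L\ge1$, the solutions of $\mathcal E$ with length vector $Le$ are exactly the assignments
$$x\mapsto w^{e(x)},\qquad w\in\Sigma^L.$$

**Lemma 5.** *Let $e$ be a connected vector with sum $T\ge2$. Given $e$ and a 3-CNF formula with $m=T\lceil\log T\rceil$ clauses, one can construct in polynomial time an equivalent input of bounded satisfiability. It has equations $\mathcal E$, no length constraint, DFAs of size $N^{O(1)}$, and $N\log q=O(m^2)$.*

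*Proof.* Let $L=3m$, and regard words in $\Sigma^L$ as truth assignments. Divide the clauses into $T$ groups of $g=\lceil\log T\rceil$. Let $K_j\subseteq\Sigma^L$ contain the assignments satisfying group $j$. A DFA for $K_j$ remembers its position and the set of clauses satisfied so far, so it has $O(L2^g)$ states.

Distribute $K_1,\dots,K_T$ among the variables, giving $e(x)$ of them to $x$. Constrain $x$ to the concatenation of its languages. As their words have a fixed length, this needs a DFA with $O(TL2^g)=T^{O(1)}$ states. Put $N=TL$.

Since $e$ is connected, a solution exists if and only if $K_1\cap\dots\cap K_T\ne\emptyset$. Finally, $N\log q=O(T^2g^2)=O(m^2)$. ∎

*Proof of Theorem 3.* For part 1, the vector $(1,T-1)$ is connected for $xy=yx$ and every $T\ge2$. By repeating clauses, any formula can be padded to $T\lceil\log T\rceil$ clauses for some $T$, with only a constant-factor increase. By Lemma 5, the excluded running time would decide 3-SAT in time $2^{o(m)}$.

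For part 2, take a formula with $m$ clauses of three literals each. Let $b=\lceil m^{2\beta/(1+\beta)}\rceil$. Divide its propositional variables into $b$ blocks of size $L=\lceil3m/b\rceil$, adding unused ones if necessary. Represent the blocks by string variables $x_1,\dots,x_b\in\Sigma^L$. Use the equation
$$y=x_{i_1}x_{i_2}\cdots x_{i_{3m}},$$
where block $i_j$ contains the variable of the $j$th literal occurrence.

A DFA for $y$ with a position counter and one further bit checks that every clause has a true literal. We have $k=b+1$ and $N=(b+3m)L=\Theta(m^2/b)$. Hence $k=\Theta(N^\beta)$ and $\sqrt{kN}=\Theta(m)$, and the excluded running time again contradicts ETH. ∎

**Lemma 6.** *Let $\pi$ be the pattern computed by Lemma 1 for a length vector $\ell$, and let $z\in Z$. Let $e(x)$ be the number of occurrences of $z$ in $\pi(x)$. Then $e$ is connected.*

*Proof.* Substitute $w$ for $z$ and $\epsilon$ for the other pattern variables. By property 2 of Lemma 1, the resulting assignment $x\mapsto w^{e(x)}$ solves $\mathcal E$.

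Conversely, let $\nu$ be a solution with length vector $Le$. Cut each $\nu(x)$ into blocks of length $L$, and attach them in order to the occurrences of $z$ in $\pi(x)$. For an equation $s=t$, the equality $\nu(s)=\nu(t)$ says that the $j$th occurrences of $z$ in $\pi(s)$ and $\pi(t)$ carry the same block, for every $j$.

Suppose that not all blocks are equal, and fix one block $w$. Replace an occurrence of $z$ by $0^{\|z\|}$ if it carries $w$, and by $1^{\|z\|}$ otherwise. Replace every other pattern variable $z'$ by $0^{\|z'\|}$. Since $\pi(s)$ and $\pi(t)$ are the same word, this gives a solution with length vector $\ell$. It is not an instance of $\pi$, contradicting Lemma 1. ∎

*Proof of Theorem 4.* Suppose first that a constant $c$ bounds all numbers $c_z$ in the patterns computed for $\mathcal E$. Then $\mathrm{cost}(\pi)\le kc\log q$. There are at most $(N+1)^k$ length vectors, so Algorithm 1 is polynomial.

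Otherwise, Lemma 6 gives connected vectors with infinitely many different sums $T$. For a given $T$, we can find one in polynomial time, if it exists, by testing all vectors with sum $T$. Indeed, a vector is connected exactly when Lemma 1 returns for it a pattern with a single variable, of weight 1. This condition is necessary because a connected vector has exactly two solutions, and it is sufficient by Lemma 6.

Use Lemma 5 for formulae with $m=T\lceil\log T\rceil$ clauses whenever such a vector exists, and exhaustive search for all other formulae. The excluded running time would then give a 3-SAT algorithm running in time $2^{o(m)}$ on an infinite set of values of $m$. ∎

## C Proof of Theorem 5

Constants in this appendix may depend on the shape.

### C.1 Upper Bounds

The bound 1 follows by exhaustive search. For the other two, a fixed shape has a disjunctive normal form of constant size, so we may assume that it is a conjunction.

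For a plain shape, replace each term in a regular constraint or a negated containment by a new variable, equated to that term. Add the original bound $N$ to the length constraint. The new system has a constant number of variables, of total length $O(N)$. Theorem 2 decides it in time $n^{O(\sqrt N)}$.

For letter-to-letter shapes, we use a separator lemma.

**Lemma 7.** *Fix $D\geq1$ and $k$. Suppose that a graph has $v\geq2$ vertices and that each ball of radius $r\ge1$ has at most $Dr^k$ vertices. In polynomial time, one can find $O(v^{1-1/k}\log v)$ vertices whose removal leaves components of size at most $v/2$.*

*Proof.* Let $R=\lfloor(v/2D)^{1/k}\rfloor$. If $R<\log v$, then $v$ is bounded by a constant and we take all vertices. Otherwise, let $\eta=(\log v)/R\le1$.

Choose a vertex, and let $B_r$ be its ball of radius $r$ in the current graph. Some $r<R$ satisfies $|B_{r+1}|\le(1+\eta)|B_r|$, since otherwise
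$$|B_R|>(1+\eta)^R\ge2^{\eta R}=v.$$
Add $B_{r+1}\setminus B_r$ to the separator, delete $B_{r+1}$, and repeat until the graph is empty.

The chosen sets $B_r$ are disjoint, so the separator has at most $\eta v$ vertices. Each component left by the separator lies in one chosen $B_r$, which has at most $DR^k\le v/2$ vertices. ∎

Fix one of the $O(N^k)$ length vectors $(\ell_1,\dots,\ell_k)$. Discard it if it violates the length constraint or gives the sides of an equation different lengths. The zero vector is checked directly, so assume that the largest entry is $\ell_k\ge1$.

All terms now have known lengths in $O(N)$. Lemma 3, with $\lambda=\lceil\sqrt N\rceil$, replaces the negated containments by regular constraints on terms, in $n^{O(\sqrt N)}$ cases. We express each case as a finite constraint problem with two kinds of unknowns:

- a letter $(x,i)$ for each position $i$ of each variable $x$;
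- a state $(\alpha,i)$ for each regular constraint $\alpha$ and each $i$ from 0 to the length of its term.

The letter at any position of a term is either fixed or a function of one letter unknown. An equation gives one constraint per position. A regular constraint gives one transition constraint per position, together with conditions on its first and last state.

There are $O(N)$ unknowns, with domains of size $n^{O(1)}$. Join two unknowns by an edge if they occur in a common constraint, and call $i$ the *index* of $(x,i)$ or $(\alpha,i)$.

**Claim.** *Every ball of radius $r\ge1$ in this graph has $O(r^k)$ vertices.*

*Proof.* The offset of a variable occurrence in a term is an integer combination of $1,\ell_1,\dots,\ell_k$ with bounded coefficients. Thus there is a constant $C$ such that all indices lie in $[0,C\ell_k]$, and the indices of vertices at distance at most $r$ differ by
$$a_0+a_1\ell_1+\dots+a_k\ell_k,\qquad a_j\in\mathbb Z,\quad |a_j|\le Cr.$$
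Fix the centre of the ball. There are $(2Cr+1)^k$ choices of $a_0,\dots,a_{k-1}$. For each of them, at most $C+1$ values of $a_k$ keep the index in $[0,C\ell_k]$. Only a constant number of vertices share an index. ∎

Try all values of the unknowns in the separator from Lemma 7, and check the constraints whose unknowns all have values. The remaining unknowns of any other constraint lie in one component. We can therefore solve the components independently and recursively, since the claim is inherited by induced subgraphs.

Component sizes halve at each level. As $k\ge2$, the separator bounds along a branch of the recursion sum to $O(N^{1-1/k}\log(N+1))$. The total time, including all length vectors and cases, is $n^{O(N^{1-1/k}\log(N+1))}$. This proves the bound $1-1/k$.

### C.2 Lower Bounds

For plain shapes, use part 1 of Theorem 3, adding unused variables if $k>2$. Its inputs have $n=N^{O(1)}$, so an exponent below $1/2$ would contradict ETH. The other two bounds start from the same reformulation of 3-SAT.

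**Lemma 8.** *Given a 3-CNF formula with $m$ clauses and $M\ge6m$, one can compute in time polynomial in $M$ a permutation $\rho$ of $\{0,\dots,M-1\}$ and DFAs for languages $F,G\subseteq\{0,1\}^M$ with the following property. The formula is satisfiable if and only if there are $w\in F$ and $w'\in G$ with $w'[\rho(i)]=w[i]$ for all $i$.*

*Proof.* Number positions from 0. Give the $j$th literal occurrence, $0\le j<3m$, the positions $2j$ and $2j+1$. The language $G$ requires these two bits to be equal for every $j$. The language $F$ additionally requires each clause to have a true literal, when bit $2j$ is taken as the value of the variable in occurrence $j$. Both have DFAs with $O(M)$ states.

Let $\rho$ send $2j+1$ to $2j'+1$, where $j'$ is the cyclically next occurrence of the same variable. Let it fix all other positions. For $w\in F$, the condition $w'\in G$ says exactly that all occurrences of each variable have the same value. ∎

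*Letter-to-letter morphisms.* Let $d=k-1$, $b=\lceil(6m)^{1/d}\rceil$, and $M=b^d$. Identify $\{0,\dots,M-1\}$ with the $d$-dimensional grid of side $b$, using base-$b$ digits. A *round* swaps some disjoint pairs of neighbouring points.

Any permutation of this grid is a product of $R=(2d-1)b$ rounds, computable in polynomial time [22]. We recall the argument. For $d=1$, use odd–even transposition sort. For $d>1$, divide the grid into columns of $b$ points. The bipartite multigraph joining the source column of each point to its target column is $b$-regular, so it splits into $b$ perfect matchings. Move the points of the $j$th matching to height $j$, route within each height by induction, and finish within the columns.

Apply this to $\rho$. We must check words $w_0,\dots,w_R$, where $w_0\in F$, $w_R\in G$, and each $w_r$ arises from $w_{r-1}$ by round $r$. In the word
$$w_0w_1\cdots w_R0^{2M},$$
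the rounds require each bit of $w_1\cdots w_R$ to equal the bit $\delta$ positions earlier. The shift $\delta$ depends on the position, but is always one of
$$M,\qquad M+b^j,\qquad M-b^j\qquad(0\le j<d).$$
All these shifts lie between 1 and $2M$.

Our shape has alphabet $\{0,1\}^{2d+2}$, with a data track and one track for each shift. Let $\mathbf0$ and $\mathbf1$ be the all-zero and all-one letters. For a track $\tau$, the morphism $h_\tau$ maps a letter to $\mathbf0$ or $\mathbf1$ according to its bit on that track.

The $k$ variables are $x,u_1,\dots,u_d$. Regular constraints fix $u_j=\mathbf0^{b^j}$, and we write $u_0$ for the letter $\mathbf0$. Associate the pairs of terms
$$(u_d,\epsilon),\qquad(u_du_j,\epsilon),\qquad(u_d,u_j)$$
with the three kinds of shifts, respectively. For each shift $\delta$, with track $\tau$ and pair $(t,t')$, include the equation
$$t\,h_{\mathrm{data}}(x)\,t'=t'\,h_\tau(x)\,t.$$
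These equations depend only on $k$. After cancellation, each says that $\mathbf0^\delta h_{\mathrm{data}}(x)=h_\tau(x)\mathbf0^\delta$. Equivalently, the last $\delta$ data bits are zero and track $\tau$ is the data track shifted right by $\delta$, filled with zeros.

A DFA of polynomial size checks that the data track has the form $w_0\cdots w_R0^{2M}$ with $w_0\in F$ and $w_R\in G$. At each position of $w_1\cdots w_R$, it also compares the data bit with the bit on the prescribed shift track. By Lemma 8, this input has a solution exactly when the formula is satisfiable.

We can take $N=O(RM)=O(m^{k/(k-1)})$ and $n=m^{O(1)}$. Time $n^{O(N^\theta)}$ with $\theta<1-1/k$ would be $2^{o(m)}$, contradicting ETH.

*Arbitrary morphisms.* Let $M=6m$ and $R=\lceil\log M\rceil$. Give item $i$ the key $\rho(i)$, and sort the items by binary radix sort. Round $r$ stably partitions them by the $r$th least significant bit of the key. After $R$ rounds, item $i$ is at position $\rho(i)$.

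The single variable $x$ lists the $R+1$ successive arrangements, numbered from 0. Each letter consists of a data bit, an *out-tag*, and an *in-tag*. In arrangement $r$, the out-tag of an item is its key bit used in round $r+1$, and its in-tag is its key bit used in round $r$. A tag is blank if that round does not exist. A DFA of polynomial size fixes the length and all tags. It also requires the data of the first arrangement to lie in $F$ and those of the last to lie in $G$.

Represent the two data values by two fixed letters. For $e\in\{0,1\}$, let $g_e$ map each letter with out-tag $e$ to its data value and erase all other letters. Define $h_e$ in the same way using in-tags. The equations are
$$g_0(x)=h_0(x)\quad\land\quad g_1(x)=h_1(x).$$

Arrangement $r-1$ has as many out-tags $e$ as arrangement $r$ has in-tags $e$, and the partition preserves the order of these items. Hence the $j$th letter of $x$ with out-tag $e$ and the $j$th letter with in-tag $e$ belong to the same item in consecutive arrangements. The equations therefore hold exactly when each item keeps its data bit throughout.

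By Lemma 8, a solution exists if and only if the formula is satisfiable. Here $N=(R+1)M=O(m\log m)$ and $n=m^{O(1)}$, so an exponent below 1 would contradict ETH. ∎
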